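# Sharp conditioning thresholds for non-orthogonal tensor decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

Local search provably decomposes a fourth-order tensor with orthonormal components, because the usual objectives then have no spurious local optima. We determine how much non-orthogonality this property survives, in terms of the condition number of the Gram matrix of the $d$ components.

For the objective that extracts one component at a time, the threshold is exactly $3$. Below it, whatever the dimension and the weights, every local maximum lies within $30^\circ$ of a component, and we compute the worst-case angle. Above it, a local maximum can be almost orthogonal to all components. For the objective that extracts all components at once, the threshold is only $1+(2+o(1))/d$, and beyond it all the vectors can collapse onto one direction. Finally, the direct quartimin criterion of factor analysis has spurious local minima in high dimension even when the components are orthonormal.

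## 1 Introduction

Many unsupervised learning problems reduce to writing a symmetric tensor as a sum of rank-one terms. Examples include mixture models and independent component analysis (Anandkumar et al., 2014), dictionary learning (Zhai et al., 2020), and the rotation of factor loadings (Carroll, 1953; Jennrich and Sampson, 1966). The decomposition is usually computed by local search on a non-convex quartic objective.

This practice is well understood for orthonormal components. Ge et al. (2015) studied one objective for a single component and another for all components simultaneously. For both, they proved that every local optimum is correct and that saddle points can be escaped. The analogous question on the orthogonal group is treated by Zhai et al. (2020) and Jin (2026).

Components are rarely orthogonal, however, and a whitening step estimated from data only makes them approximately so. Sanjabi et al. (2019) therefore asked when non-orthogonal tensor decomposition has no spurious local optima. The available answers are sufficient conditions for the single-component objective:

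- Sanjabi et al. (2019) require weights within a factor $5/4$ of each other, and coherence of order $n^{-1/2}$ in ambient dimension $n$.
- Qu et al. (2020) treat equally weighted, incoherent tight frames with redundancy below $3$.
- Ge and Ma (2017) treat random overcomplete tensors, on a superlevel set of the objective.

We know of no landscape analysis of the simultaneous objective beyond the orthonormal case. In factor analysis, local minima of oblique criteria have mainly been studied by simulation (Hattori et al., 2017; Nguyen and Waller, 2023).

**Contributions.** We answer this question with matching positive and negative results.

1. The single-component objective has threshold $3$ on the condition number, with no assumption on the weights or the coherence. We also obtain the complete set of local maxima for up to $0.53\,n$ random components.
2. The simultaneous objective has threshold $1+(2+o(1))/d$. In particular, pairwise correlations of order $d^{-2}$ are enough to invalidate the conclusion of Ge et al. (2015).
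3. The direct quartimin criterion has at least $2^{d-1}$ inequivalent spurious local minima for large $d$, even with orthonormal components of equal weight.

**Organization.** Section 2 defines the three problems, and Sections 3, 4 and 5 treat them in turn. Proofs are collected in Appendices A, B and C.

## 2 A primer on quartic objectives and their landscapes

**The model.** We are given
$$T=\sum_{k=1}^d c_k\,a_k^{\otimes 4},\qquad c_k>0,\quad a_k\in\mathbb S^{n-1},\quad d\ge2 .$$
Let $A$ be the matrix with columns $a_k$, and let $\Gamma=A^\top A$. Unless stated otherwise, the $a_k$ are linearly independent. The condition number and the coherence are
$$\kappa=\frac{\lambda_{\max}(\Gamma)}{\lambda_{\min}(\Gamma)},\qquad \mu=\max_{k\ne l}|\Gamma_{kl}| .$$
We write $\|\cdot\|$ for the Euclidean and operator norms, $\circ$ for the entrywise product, and $\angle(u,a)$ for the angle between the lines spanned by $u$ and $a$.

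**Three objectives.** The tensor power method addresses the problem
$$\max_{\|u\|=1}\ f(u)=T(u,u,u,u)=\sum_k c_k\langle a_k,u\rangle^4 .\tag{P1}$$

To find all components at once, one works in their span, so that $n=d$. For $U=(u_1,\dots,u_d)$, one penalizes pairs of vectors that respond to the same component:
$$F(U)=\sum_{i\ne j}T(u_i,u_i,u_j,u_j).$$
Two normalizations are in use:
$$\min F(U)\quad\text{subject to the columns of }U\text{ having unit norm},\tag{P2}$$
$$\min F(U)\quad\text{subject to the rows of }U^{-1}\text{ having unit norm}.\tag{P3}$$

Problem (P2) is the simultaneous objective of Ge et al. (2015), and also the quartimin criterion of Carroll (1953). Problem (P3) is the direct quartimin criterion of Jennrich and Sampson (1966). In factor analysis, $T$ is the sum of the fourth tensor powers of the rows of the loading matrix. Our model is then the ideal case in which each variable loads on one factor.

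We have $F(U)=0$ exactly when the $d$ nonzero vectors $A^\top u_i$ have disjoint supports. Hence, at every global minimizer of (P2) or (P3), the rows of $U^{-1}$ are the components, up to order and scaling.

**Stable points.** A critical point is *stable* if it satisfies the second-order necessary condition for optimality. Every local optimum is stable. The other critical points are almost surely avoided by randomly initialized gradient methods with small steps (Lee et al., 2019). A local optimum is *nondegenerate* if its Riemannian Hessian is definite, in which case it persists under small perturbations of $T$.

Our positive results cover all stable points, and our spurious optima are all nondegenerate.

## 3 One component at a time: The threshold is three

### 3.1 Theoretical analysis

Without orthogonality, the maximizers of (P1) are not exactly the components. The issue is whether each of them is attached to one component or mixes several. When $f(u)>0$, we measure this with the *shares*
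$$s_k=\frac{c_k\langle a_k,u\rangle^4}{f(u)},\qquad \sum_ks_k=1 .$$
Points with $f(u)=0$ are global minimizers and play no role. For $1\le\kappa<3$, let $\sigma(\kappa)\in[0,\tfrac12)$ be the solution of
$$\sigma(1-\sigma)=\frac{3(\kappa-1)^2}{16\,\kappa}.$$

**Theorem 3.1.**

*(i) Suppose $\kappa<3$. For all positive weights and every stable point $u$ of (P1) with $f(u)>0$, there is an index $k$ such that*
$$s_k\ \ge\ 1-\sigma(\kappa)>\frac12,\qquad \tan^2\angle(u,a_k)\ \le\ \frac{\sigma(\kappa)}{3(1-\sigma(\kappa))}<\frac13 .$$
*For every $\kappa\in(1,3)$, both bounds are attained with $d=2$.*

*(ii) For every $\kappa>3$ and $n\ge d\ge2$, there is an instance with equal weights and condition number $\kappa$ that has a nondegenerate local maximum $u$ with*
$$s_k=\frac1d,\qquad \langle a_k,u\rangle^2\le\frac{\kappa}{d}\qquad\text{for all }k .$$

The transition is discontinuous. Just below $\kappa=3$, every local maximum has correlation at least $\sqrt3/2$ with some component. Just above, all its correlations can be of order $d^{-1/2}$, as for a random vector. Near $\kappa=1$, the worst-case angle is about $(\kappa-1)/4$.

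### 3.2 Generalizations

**Incoherent and dependent components.** Small coherence improves the accuracy, and allows us to drop linear independence.

**Proposition 3.2.** *Let $a_1,\dots,a_d$ be arbitrary unit vectors with $\mu<1$, and suppose that*
$$\vartheta:=\frac{\|A\|^2}{3(1-\mu)}<1 .$$
*For every stable point $u$ of (P1) with $f(u)>0$, there is an index $k$ such that*
$$\sin\angle(u,a_k)\le\frac{3\mu^2}{(1-\vartheta)^3}\cdot\frac{\max_lc_l}{c_k}.$$

For independent components, $\lambda_{\min}(\Gamma)\le1-\mu$, so $\vartheta\le\kappa/3$. The proposition therefore applies throughout the range of Theorem 3.1(i). The instance built for Theorem 3.1(ii) has $\vartheta=\kappa/3$ and $\mu\le\kappa/d$, so the threshold $\vartheta=1$ cannot be raised.

For a tight frame, $\|A\|^2$ is the redundancy, and we recover the constant $3$ of Qu et al. (2020) without needing tightness or equal weights. The error of order $\mu^2$ may be compared with the tolerance of order $\sqrt{d\mu^3}$ in Sanjabi et al. (2019).

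**Random components.** The next result covers a number of components proportional to the dimension.

**Corollary 3.3.** *Fix $R\ge1$. Let $d\le0.53\,n$, let the $a_k$ be independent and uniform on $\mathbb S^{n-1}$, and let $c_k\in[1,R]$. With probability tending to one as $n\to\infty$, (P1) has exactly $2d$ stable points of positive value. They are nondegenerate local maxima, one within distance $O(\log n/n)$ of each $\pm a_k$.*

**Other orders and signs.** For a tensor of order $m$, the threshold becomes $m-1$, even with weights of both signs.

**Proposition 3.4.** *Let $m\ge3$ and $f(u)=\sum_kc_k\langle a_k,u\rangle^m$, with real weights. If $\kappa<m-1$, then every stable point with $f(u)>0$ has an index $k$ such that*
$$c_k\langle a_k,u\rangle^m>\sum_{l\ne k}\big|c_l\langle a_l,u\rangle^m\big| .$$
*For every $\kappa>m-1$, there is an instance with a nondegenerate local maximum at which all $d$ terms are equal.*

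## 4 All components at once: The threshold is $1+2/d$

**Preliminary computations.** Here we absorb the weights into the components. Let $B$ have columns $c_k^{1/4}a_k$, and let $\tilde\kappa$ be the condition number of $B^\top B$. For equal weights, $\tilde\kappa=\kappa$.

Set $G=(B^\top B)^{-1}$. If $\tilde\kappa\le1+\varepsilon$, multiplying $T$ by a constant lets us assume that
$$I\preceq G\preceq(1+\varepsilon)I .$$
Let $W=B^\top U$, with columns $w_i$. The constraints become $w_i^\top Gw_i=1$. Define
$$p_{ki}=W_{ki}^2,\qquad \rho_k=\sum_ip_{ki},\qquad \lambda_i=\sum_kp_{ki}(\rho_k-p_{ki}).$$
We call $p_{ki}$ the *mass* of entry $(k,i)$. Then
$$F=\sum_k\Big(\rho_k^2-\sum_ip_{ki}^2\Big)=\sum_i\lambda_i .$$

**Optimality conditions.** Put $g_{ki}=\rho_k-p_{ki}-\lambda_i$ and $q_{ki}=W_{ki}(Gw_i)_k$.

**Lemma 4.1.** *At a stable point of (P2),*
$$g_{ki}\ge0,\qquad\sum_kp_{ki}g_{ki}\le\varepsilon\lambda_i,\qquad\sum_kp_{ki}g_{ki}^2\le\varepsilon^2\lambda_i^2 .\tag{1}$$
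*Moreover, for every $k$ and all $i\neq j$,*
$$4\,p_{ki}p_{kj}(1-q_{ki})^2(1-q_{kj})^2\le g_{ki}g_{kj}.\tag{2}$$

Inequality (2) says that two vectors cannot both be cheap to move along the same component, since they could then lower the objective by trading mass. Each row of $W$ thus has at most one cheap entry. The proof of the next theorem counts these entries.

**Theorem 4.2.**

*(i) For every $\eta\in(0,1)$ there is $d_0$ such that, whenever $d\ge d_0$ and*
$$\tilde\kappa\le1+\frac{2(1-\eta)}{d},$$
*every stable point of (P2) is a global minimizer.*

*(ii) For every $d\ge4$ and every*
$$\tilde\kappa>1+\frac{2}{d-3},$$
*there is an instance with equal weights, condition number $\tilde\kappa$ and coherence at most $(\tilde\kappa-1)/d$, for which (P2) has a nondegenerate local minimum with $u_1=\dots=u_d$.*

The two bounds agree to leading order, including the constant. They separate (P2) sharply from (P1). Whitening to a small constant accuracy is enough for the landscape of (P1), whereas (P2) needs accuracy of order $1/d$ in the worst case.

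## 5 Direct quartimin: Orthogonality is not enough

The normalization in (P3) keeps $U$ invertible, which excludes the collapsed points of Theorem 4.2. One might therefore expect a better landscape. In fact, spurious minima appear in the most favorable instance.

**Theorem 5.1.** *Let $T=\sum_{k=1}^de_k^{\otimes4}$, where $(e_k)$ is the canonical basis. For all large $d$, there are $\delta\sim(2/d)^{1/3}$ and $N=1+o(1)$ such that, for every $z\in\{\pm1\}^d$,*
$$U_z=\sqrt N\Big(I-\frac{1+\delta}{d}\,zz^\top\Big)$$
*is a nondegenerate local minimum of (P3), with $F(U_z)=2+o(1)$. Up to signs and order of the columns, these are $2^{d-1}$ distinct minima.*

The loadings at these points are entrywise close to the correct ones, but the estimated dependence between factors is wrong. The true correlation matrix is the identity. The fitted one, $U_z^{-1}U_z^{-\top}$, has an eigenvalue asymptotic to $(d/2)^{2/3}$, and so indicates a general factor that does not exist.

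## 6 Conclusion

The three objectives react very differently to non-orthogonality. The single-component objective tolerates any condition number below $3$, the simultaneous objective tolerates $1+(2+o(1))/d$, and direct quartimin fails already at $1$.

Some finer questions remain open. Theorem 3.1 locates the local maxima but does not count those near a given component, which we do only in Corollary 3.3. We have not shown that $1+2/(d-3)$ is the exact threshold for (P2). Our negative results also give no estimate of the probability of reaching a spurious optimum from a random start.

## A Proofs of Section 3

### A.1 Optimality conditions

Let $f$ have order $m$, and let $u$ be a unit vector with $f(u)>0$. Set
$$w=A^\top u,\qquad D_k=\frac{c_kw_k^{m-2}}{f(u)},\qquad D=\operatorname{diag}(D_k),\qquad M=ADA^\top .$$
The shares are $s_k=D_kw_k^2$. The Riemannian gradient is $mf(u)(Mu-u)$. On a vector $v\perp u$, the Riemannian Hessian equals $mf(u)\big((m-1)v^\top Mv-\|v\|^2\big)$. Hence $u$ is stable if and only if
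$$Mu=u,\qquad M\preceq uu^\top+\frac{1}{m-1}(I-uu^\top).\tag{3}$$

Suppose the components are independent, and let $H=\Gamma^{-1}$. From $u=ADw$ we get $w=\Gamma Dw$. For $\xi\in\mathbb R^d$, the vector $v=AH\xi$ satisfies $A^\top v=\xi$, $\|v\|^2=\xi^\top H\xi$ and $\langle v,u\rangle=\xi^\top Hw$. Thus (3) implies
$$Hw=Dw,\qquad (m-1)\,\xi^\top D\xi\le\xi^\top H\xi\quad\text{whenever }\xi^\top Dw=0 .\tag{4}$$

### A.2 Proof of Proposition 3.4 and Theorem 3.1(ii)

**Below the threshold.** Let $\tau=\lambda_{\max}(H)/(m-1)$. Since $\kappa<m-1$, we have $\tau<\lambda_{\min}(H)$, so
$$\sum_k(D_k-\tau)w_k^2=w^\top Hw-\tau\|w\|^2>0 .\tag{5}$$
Some term of this sum is positive, say the first, and then $s_1>0$.

Put $t=\sum_{k>1}|s_k|/s_1$. Define $\xi_1=tw_1$ and, for $k>1$, define $\xi_k=-w_k$ if $s_k\ge0$ and $\xi_k=w_k$ otherwise. Then $\xi^\top Dw=0$, and (4) gives
$$\sum_k(D_k-\tau)\xi_k^2\le0 .$$
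Subtracting this from (5) leaves $(D_1-\tau)w_1^2(1-t^2)>0$. Hence $t<1$, which is the claim.

**Above the threshold.** Take unit weights and
$$\Gamma=(1-\mu)I+\mu\mathbf 1\mathbf 1^\top,\qquad \mu=\frac{\kappa-1}{\kappa+d-1}.$$
The eigenvalues of $\Gamma$ are $\|A\|^2=\kappa(1-\mu)$ on $\mathbf 1$, and $1-\mu$ on $\mathbf 1^\perp$.

At $u=A\mathbf 1/\|A\mathbf 1\|$, all the $w_k$ are equal and positive, with $w_k^2=\|A\|^2/d\le\kappa/d$. Therefore $s_k=1/d$ and $M=AA^\top/\|A\|^2$. This matrix fixes $u$, and its other eigenvalues are at most $1/\kappa<1/(m-1)$. So $u$ is a nondegenerate local maximum. ∎

### A.3 Proof of Theorem 3.1(i)

By Proposition 3.4, we may assume that $s:=1-s_1<1/2$.

**The share.** There is nothing to prove if $s=0$. Otherwise, write $w=x+y$ with $x=w_1e_1$, and set $b=-x^\top Hy$. From $Hw=Dw$ we obtain
$$x^\top Hx=1-s+b,\qquad y^\top Hy=s+b .$$
The vector $\xi=sx-(1-s)y$ satisfies
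$$\xi^\top Dw=0,\qquad\xi^\top D\xi=s(1-s),\qquad\xi^\top H\xi=s(1-s)+b .$$
By (4), $b\ge2s(1-s)>0$.

Since $x\perp y$, Wielandt's inequality (Horn and Johnson, 2013, Section 7.4) gives
$$(x^\top Hy)^2\le r^2(x^\top Hx)(y^\top Hy),\qquad r=\frac{\kappa-1}{\kappa+1}.$$
Consequently,
$$b^2\le r^2\big(s(1-s)+b+b^2\big)\le r^2\big(\tfrac32b+b^2\big),$$
and therefore
$$s(1-s)\le\frac b2\le\frac{3r^2}{4(1-r^2)}=\frac{3(\kappa-1)^2}{16\kappa}.$$
As $s<1/2$, this means $s\le\sigma(\kappa)$.

**The angle.** The weights are positive, so (3) yields
$$D_1a_1a_1^\top\preceq M\preceq uu^\top+\tfrac13(I-uu^\top).$$
The inverse of the right-hand side is $uu^\top+3(I-uu^\top)$. Hence $D_1\big(w_1^2+3(1-w_1^2)\big)\le1$, that is,
$$(1-s)\big(1+3\tan^2\angle(u,a_1)\big)\le1 .$$
This is the second bound.

**Equality.** Let $1<\kappa<3$ and $s=\sigma(\kappa)$. In the plane, take $u=(1,0)$ and
$$b_1=\big(\sqrt{1-s},\ \sqrt{s/3}\big),\qquad b_2=\big(\sqrt s,\ -\sqrt{(1-s)/3}\big).$$
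Set $a_k=b_k/\|b_k\|$ and $c_k=\|b_k\|^2/\langle a_k,u\rangle^2$. Then $f(u)=1$ and $M=\operatorname{diag}(1,\frac13)$, so $u$ is stable. Both bounds hold with equality for $k=1$. Finally,
$$\langle a_1,a_2\rangle^2=\frac{4s(1-s)}{3+4s(1-s)}=r^2,$$
so the condition number is $\kappa$. ∎

### A.4 Proof of Proposition 3.2

Order the components so that $D_1\ge D_2\ge\cdots$. Examining the plane of two large coordinates is a standard device, used for instance by Qu et al. (2020). Here,
$$M\succeq D_2(a_1a_1^\top+a_2a_2^\top),$$
so the second eigenvalue of $M$ is at least $D_2(1-\mu)$. By (3), it is at most $1/3$. The positive semidefinite matrix $M'=M-D_1a_1a_1^\top$ therefore satisfies
$$\|M'\|\le D_2\|A\|^2\le\vartheta .$$

Let $z=M'u$, so that $u=D_1w_1a_1+z$ and $\sin\angle(u,a_1)\le\|z\|$. We have
$$1-s_1=\langle u,z\rangle\le\min(\vartheta,\|z\|).$$
Also $D_1\le\|M\|=1$, so
$$f(u)=\frac{c_1w_1^2}{D_1}\ge c_1s_1\ge c_1(1-\vartheta).$$

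Now use $(I-M')z=D_1w_1M'a_1$, together with $D_k^2=c_ks_k/f(u)$ and $\|A\|^2<3$:
$$(1-\vartheta)^2\|z\|^2\le\|M'a_1\|^2\le\|A\|^2\mu^2\sum_{k>1}D_k^2\le\frac{3\mu^2\max_lc_l}{c_1(1-\vartheta)}\,\|z\| .$$
The result follows. ∎

### A.5 Proof of Corollary 3.3

With probability tending to one,
$$\|A\|\le1+\sqrt{d/n}+o(1),\qquad \mu=O\big(\sqrt{\log n/n}\big).$$
The first estimate is the Gaussian norm bound (Davidson and Szarek, 2001), after normalizing the columns. The second is a union bound.

Since $(1+\sqrt{0.53})^2<2.99$, the quantity $\vartheta$ is bounded away from $1$. By Proposition 3.2, every stable point of positive value is within $O(\mu^2)$ of some $\pm a_k$.

Consider the spherical cap of angular radius $r$ around $a_k$. At a point $u$ of this cap, the Hessian on a unit tangent vector $v$ is
$$12\sum_lc_lw_l^2\langle a_l,v\rangle^2-4f(u)\le12R\big(r^2+3(\mu+r)^2\big)-4\cos^4r .$$
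This is at most $-1$ for a small fixed $r=r(R)$ and large $n$. The gradient at $a_k$ has norm at most
$$4R\|A\|\Big(\sum_{l\ne k}\Gamma_{kl}^6\Big)^{1/2}\le12R\mu^2=o(1).$$
By strong geodesic concavity, the cap contains exactly one critical point, which is a nondegenerate maximum. The same holds around $-a_k$, and the $2d$ caps are disjoint. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 4.1

Let $\Delta_i=\operatorname{diag}_k(\rho_k-p_{ki})$. Since $\nabla_{w_i}F=4\Delta_iw_i$, the first-order conditions are
$$\Delta_iw_i=\lambda_iGw_i .\tag{6}$$
Up to a factor $4$, the Hessian of the Lagrangian is
$$\mathcal H(\xi)=\sum_i\xi_i^\top(\Delta_i-\lambda_iG)\xi_i+2\sum_{i\ne j}\langle w_i\circ\xi_i,\ w_j\circ\xi_j\rangle .\tag{7}$$
Stability means that $\mathcal H(\xi)\ge0$ whenever $\xi_i^\top Gw_i=0$ for all $i$.

**One column.** Moving only column $i$ shows that $\Delta_i-\lambda_iG$ is nonnegative on the tangent space. By (6) it also annihilates $w_i$, so it is positive semidefinite. Hence
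$$0\le(\Delta_i-\lambda_iG)_{kk}\le g_{ki}.\tag{8}$$
By (6), the vector $(g_{ki}W_{ki})_k$ equals $\lambda_i(G-I)w_i$. Since $\|w_i\|\le1$, taking its inner product with $w_i$, and then its squared norm, gives the rest of (1).

**Two columns.** For (2) we may assume $p_{ki}p_{kj}>0$, which forces $\lambda_i,\lambda_j>0$. The vector
$$\zeta_i=e_k-(Gw_i)_k\,w_i$$
is tangent, and by (6) and (8), $\zeta_i^\top(\Delta_i-\lambda_iG)\zeta_i\le g_{ki}$.

By (6), $(Gw_i)_k$ is a nonnegative multiple of $W_{ki}$. So $(w_i\circ\zeta_i)/W_{ki}$ has $k$-th coordinate $1-q_{ki}$, and its other coordinates are nonpositive. Equation (6) also shows that $(q_{li})_l$ is a probability vector, so $1-q_{ki}\ge0$. The same holds for column $j$. Therefore
$$\big|\langle w_i\circ\zeta_i,\ w_j\circ\zeta_j\rangle\big|\ge|W_{ki}W_{kj}|\,(1-q_{ki})(1-q_{kj}).$$
Apply (7) with $\xi_i=\alpha\zeta_i$, $\xi_j=\beta\zeta_j$, and all other columns zero. The resulting quadratic form in $(\alpha,\beta)$ is nonnegative, and its discriminant gives (2). ∎

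### B.2 Proof of Theorem 4.2(i)

Take $\varepsilon=2(1-\eta)/d$ and a stable point $U$. Throughout, $d$ is large and implied constants depend only on $\eta$. Set
$$\Lambda=\max_i\lambda_i,\qquad\gamma=d^{-1/4}.$$
Each column has total mass in $[1-\varepsilon,1]$. Together with $g_{ki}\ge0$, this gives $\Lambda\le\min_k\rho_k\le1$. We also have $|q_{ki}-p_{ki}|\le\varepsilon$.

**Step 1: three kinds of entries.** Call an entry *soft* if
$$g_{ki}<2p_{ki}(1-q_{ki})^2 .$$
By (2), each row has at most one soft entry. Any other entry satisfies, by (1),
$$2p_{ki}^2(1-q_{ki})^2\le p_{ki}g_{ki}\le\varepsilon .$$
Call such an entry *light* if $p_{ki}\le\frac12$, in which case $p_{ki}=O(d^{-1/2})$. Call it *full* if $p_{ki}>\frac12$, in which case $p_{ki}=1-O(d^{-1/2})$. An entry is *marked* if it is soft or full.

By Cauchy–Schwarz and (1), the light mass $\ell_i$ of column $i$ satisfies
$$\ell_i^2\le d\sum_{k\text{ light}}p_{ki}^2\le\frac{d\varepsilon}{2}(1+o(1))=1-\eta+o(1).$$
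Since $\sqrt{1-\eta}<1-\eta/2$, it follows that
$$\text{every column has marked mass at least }\eta/2.\tag{9}$$

A light entry has $g_{ki}\ge p_{ki}$, and hence $g_{ki}\ge(\rho_k-\lambda_i)/2$. By (1),
$$\sum_{k\text{ light}}p_{ki}(\rho_k-\lambda_i)^2\le4\varepsilon^2\lambda_i^2 .\tag{10}$$
Call column $i$ *high* if $\lambda_i>\Lambda-\gamma$. Then (10) shows that
$$\ell_i=O(d^{-3/2})\quad\text{if column }i\text{ is not high}.\tag{11}$$

Finally, soft entries satisfy $g_{ki}^3\le2p_{ki}g_{ki}^2\le2\varepsilon^2$, and full entries satisfy $g_{ki}^2\le2\varepsilon^2$. So
$$g_{ki}=O(d^{-2/3})\quad\text{for every marked entry}.\tag{12}$$

**Step 2: we have $\Lambda<1-\gamma$.** Suppose instead that $\Lambda\ge1-\gamma$.

Call column $i$ *settled* if $\lambda_i\le\frac12$ and it has an entry of mass at least $0.9$. The row of this entry is its *main row*. In every other row $l$,
$$g_{li}\ge\Lambda-0.1-0.5\ge\tfrac13 .$$
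By (1), a settled column thus has mass at most $9\varepsilon^2$ outside its main row. Two settled columns cannot share a main row, since this would give $\lambda_i\ge0.81$.

Let $t$ be the number of unsettled columns. High columns are unsettled, so $t\ge1$. Let $Q$ be the set of the $t$ rows that are not main rows. Let $X$ be the total mass of the unsettled columns outside $Q$. Counting mass gives
$$\sum_{k\in Q}\rho_k+X\le t+9d\varepsilon^2 ,$$
and therefore
$$\sum_{k\in Q}(\rho_k-\Lambda)+X=O(t\gamma).\tag{13}$$
All terms on the left are nonnegative. We now bound three contributions to the mass in $Q$.

- *Full entries.* A full entry in a row $k\in Q$ belongs to an unsettled column, so $\lambda_i>\frac12$. Hence $\rho_k\ge p_{ki}+\lambda_i>1.4$, which implies $\rho_k\le3.5(\rho_k-\Lambda)$. By (13), the full entries in $Q$ have total mass $O(t\gamma)$.
- *Soft entries of high columns.* These satisfy $p_{ki}\le\rho_k-\lambda_i\le\rho_k-\Lambda+\gamma$, and there is at most one per row. By (13), their total mass in $Q$ is $O(t\gamma)$.
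- *Light entries.* By the two previous bounds and $X=O(t\gamma)$, the high columns have total marked mass $O(t\gamma)$. By (9), there are $O(t\gamma)$ high columns. By (11), the total light mass is then $O(t\gamma)+O(d^{-1/2})=O(t\gamma)$.

So the entries in $Q$ that are not soft have total mass $O(t\gamma)$. In some row $k\in Q$, their mass is $O(\gamma)$. As $\rho_k\ge1-\gamma$, this row has a soft entry $(k,i)$, and
$$p_{ki}\ge1-O(\gamma),\qquad\lambda_i\le\rho_k-p_{ki}=O(\gamma).$$
Column $i$ is then settled with main row $k$, which contradicts $k\in Q$.

**Step 3: the marked entries form a permutation.** Suppose that a row contains two marked entries. At most one of them is soft, so one of them, say $(k,j)$, is full. For the other, $(k,i)$, (12) gives
$$\lambda_i=\rho_k-p_{ki}-g_{ki}\ge p_{kj}-g_{ki}\ge1-O(d^{-1/2}).$$
This contradicts Step 2.

Each row therefore has at most one marked entry, while by (9) each column has at least one. After reordering the columns, the marked entries are exactly the diagonal ones, and $p_{kk}\ge\eta/2$.

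**Step 4: the off-diagonal mass vanishes.** If column $k$ is high, then
$$\rho_k\ge\lambda_k+p_{kk}\ge\Lambda-\gamma+\eta/2 .$$
If it is not, then (11) gives $\rho_k\ge p_{kk}\ge1-O(1/d)$. By Step 2, in both cases $\rho_k\ge\Lambda+\gamma/2$.

Let $L_k=\rho_k-p_{kk}$ and $L=\sum_kL_k$. All off-diagonal entries are light, and $\lambda_i\le1$. Summing (10) over the columns gives
$$L\le\frac{16\varepsilon^2}{\gamma^2}\sum_i\lambda_i^2\le O(d^{-3/2})\,F .$$
Since $F\le d$, we have $L\le1$. Hence
$$F\le\sum_k(\rho_k^2-p_{kk}^2)=\sum_kL_k(2p_{kk}+L_k)\le3L\le O(d^{-3/2})\,F .$$
For large $d$, this forces $F=0$. ∎

### B.3 Proof of Theorem 4.2(ii)

Let $\varepsilon=\tilde\kappa-1$ and $\Pi=\mathbf 1\mathbf 1^\top/d$, and take $G=I+\varepsilon\Pi$. Then
$$B^\top B=I-\frac{\varepsilon}{1+\varepsilon}\Pi .$$
Its diagonal is constant, so the weights are equal. The coherence is $\varepsilon/(d+(d-1)\varepsilon)\le\varepsilon/d$.

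Put $w_i=(d\tilde\kappa)^{-1/2}\mathbf 1$ for every $i$. This point is feasible and has $F>0$. It satisfies (6), with
$$\Delta_i=\frac{d-1}{d\tilde\kappa}\,I,\qquad\lambda_i=\frac{d-1}{d\tilde\kappa^2}.$$
Tangent vectors satisfy $\xi_i\perp\mathbf 1$, and (7) becomes
$$\mathcal H(\xi)=\frac1{d\tilde\kappa}\Big[\Big(d-3-\frac{d-1}{\tilde\kappa}\Big)\sum_i\|\xi_i\|^2+2\Big\|\sum_i\xi_i\Big\|^2\Big].$$
This is positive definite when $\tilde\kappa>(d-1)/(d-3)$. ∎

## C Proof of Theorem 5.1

### C.1 Removing the constraint

For an invertible matrix $W$, let $N_i$ be the squared norm of row $i$ of $W^{-1}$, and let $S_{ij}=\sum_kW_{ki}^2W_{kj}^2$. The matrix $W\operatorname{diag}(\sqrt{N_i})$ is feasible for (P3), with value
$$h(W)=\sum_{i\ne j}S_{ij}N_iN_j .$$
The function $h$ is invariant under column scalings and under conjugation by signed permutations. The feasible set is transversal to the column scalings. It therefore suffices to find a critical point of $h$ whose Hessian is positive definite modulo column scalings.

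Write $\mathrm E$ for the average over the $d$ coordinates, with products of vectors taken entrywise. For $W=I-xy^\top/d$ with $\delta:=\mathrm E[xy]-1>0$, we have $W^{-1}=I-xy^\top/(d\delta)$. Hence
$$N_i=1-\frac{2x_iy_i}{d\delta}+\frac{x_i^2\,\mathrm E[y^2]}{d\delta^2},\tag{14}$$
and, for $i\ne j$,
$$d^2S_{ij}=x_i^2y_j^2\Big(1-\frac{2x_iy_i}d\Big)+x_j^2y_i^2\Big(1-\frac{2x_jy_j}d\Big)+\frac{y_i^2y_j^2\,\mathrm E[x^4]}d .\tag{15}$$

### C.2 The critical point

Take $x=\mathbf 1$ and $y=\theta\mathbf 1$ with $\theta=1+\delta$, so that $W=I-\theta\Pi$. All the $N_i$ equal
$$N=1+\frac1{d\delta^2}-\frac1d ,$$
and
$$h=\Big(1-\frac1d\Big)\theta^2\Big(2+\frac{\theta^2-4\theta}d\Big)N^2 .$$
Uniformly for $\delta\in[d^{-1/3},2d^{-1/3}]$,
$$\partial_\delta\log h=2-\frac4{d\delta^3}+o(1),\qquad\partial_\delta^2\log h=\frac{12+o(1)}{d\delta^4}>0 .$$
So $h$ has a nondegenerate minimum along this line, at some $\delta\sim(2/d)^{1/3}$. Call this point $W_*$. It satisfies $h(W_*)=2+o(1)$. We set
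$$\omega=\frac1{d\delta^2}\sim\frac\delta2 .$$

By permutation symmetry, $\nabla h(W_*)$ lies in $\operatorname{span}\{I,\Pi\}=\operatorname{span}\{W_*,\Pi\}$. It is orthogonal to $W_*$ by scale invariance, and to $\Pi$ by the choice of $\delta$. Hence $W_*$ is critical. Its column scalings are critical too, so the directions $W_*\operatorname{diag}(\xi)$ lie in the kernel of the Hessian.

### C.3 The Hessian

Decompose $\mathbb R^{d\times d}=V_0\oplus V_1\oplus V_2$, where

- $V_0=\operatorname{span}\{I,\Pi\}$;
- $V_1=\{\xi\mathbf 1^\top+\mathbf 1\xi'^\top+\operatorname{diag}(\xi''):\ \xi,\xi',\xi''\perp\mathbf 1\}$;
- $V_2$ consists of the matrices with zero diagonal and zero row and column sums.

Under conjugation by permutations, $V_0$ is trivial and $V_1$ consists of three copies of the standard representation. For $d\ge4$, $V_2$ is the sum of the irreducible representations indexed by $(d-2,2)$ and $(d-2,1,1)$. The three spaces share no constituent, so by Schur's lemma the Hessian does not couple them. The space $V_0$ was treated in Section C.2.

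**The space $V_2$.** For $Z\in V_2$ we have $Z\Pi=\Pi Z=0$, so
$$(W_*+tZ)^{-1}=W_*^{-1}-tZ+t^2Z^2+O(t^3).$$
It follows that $N_i=N+t^2\nu_i+O(t^3)$, where
$$\nu_i=(2Z^2+ZZ^\top)_{ii},\qquad \Big|\sum_i\nu_i\Big|\le3\|Z\|_F^2 .$$
Let $\rho=1+O(1/d)$ be the squared norm of a row of $W_*$, and let $\lambda=\sum_{j\ne i}S_{ij}=O(1/d)$. The coefficient of $t^2$ in $h(W_*+tZ)$ is
$$N^2\Big(2\rho-\frac{6\theta^2}{d^2}\Big)\|Z\|_F^2+2N\lambda\sum_i\nu_i=(2+o(1))\|Z\|_F^2 .$$
So the Hessian is positive definite on $V_2$.

**The space $V_1$.** Modulo column scalings, we may take $\xi''=0$. Every permutation-invariant bilinear form on $\mathbf 1^\perp$ is a multiple of the inner product. The Hessian therefore has the form
$$h_{11}\|\xi\|^2+2h_{12}\langle\xi,\xi'\rangle+h_{22}\|\xi'\|^2 .$$
It suffices to test it on the matrices $\alpha\xi\mathbf 1^\top+\beta\mathbf 1\xi^\top$ for a single nonzero $\xi\perp\mathbf 1$.

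Choose $\xi$ with $\mathrm E[\xi]=0$, $\mathrm E[\xi^2]=1$ and $\max_i|\xi_i|\le2$. Consider the surface $W=I-xy^\top/d$ given by
$$x=\mathbf 1+\alpha\xi,\qquad y=\frac{\theta(\mathbf 1+\beta\xi)}{1+\alpha\beta}.$$
It passes through $W_*$ with the required tangent plane, and $\mathrm E[xy]=\theta$ is constant on it. Since $W_*$ is critical, we may compute the Hessian in the coordinates $(\alpha,\beta)$.

Both $1/(d\delta)$ and $1/d$ are $O(\omega^2)$. Substituting (14) and (15) into $h$ thus gives
$$h=2\,\mathrm E[x^2]\,\mathrm E[y^2]+\omega\,\Psi(\alpha,\beta)+O(\omega^2),$$
where
$$\Psi=2\,\mathrm E[y^2]\Big(\mathrm E[x^4]\,\mathrm E[y^2]+\mathrm E[x^2]\,\mathrm E[x^2y^2]\Big).$$
The remainder is a polynomial of bounded degree in averages of monomials of $x$ and $y$, with coefficients $O(\omega^2)$. The bound therefore holds for its second derivatives as well. Likewise, the second derivatives of $\Psi$ at the origin are bounded uniformly in $d$.

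Direct computation gives
$$2\,\mathrm E[x^2]\,\mathrm E[y^2]=2\theta^2\Big(1+\frac{(\alpha-\beta)^2}{(1+\alpha\beta)^2}\Big)$$
and
$$\Psi(\alpha,\alpha)=4\theta^4\frac{\mathrm E[x^4]}{\mathrm E[x^2]^2}=4\theta^4\big(1+4\alpha^2+O(\alpha^3)\big).$$
With $v=\beta-\alpha$, the quadratic part of $h$ is therefore
$$\big(2\theta^2+O(\omega)\big)v^2+O(\omega)\,v\alpha+\big(16\theta^4\omega+O(\omega^2)\big)\alpha^2 .$$
This is positive definite for small $\omega$, that is, for large $d$.

### C.4 End of the proof

We have shown that $\sqrt N\,W_*$ is a nondegenerate local minimum of (P3). Conjugating it by $\operatorname{diag}(z)$ gives $U_z$, which is therefore one as well.

In each column of $U_z$, the entry of largest absolute value is positive and lies on the diagonal. So two of these matrices agree up to signs and order of the columns only if they are equal. This happens exactly when their sign vectors are equal or opposite, which leaves $2^{d-1}$ distinct minima. ∎
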